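# On the Limits of the Stability Test for Heavy-Tailed Gradient Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The heavy-tailed theory of stochastic gradient descent (SGD) models the gradient noise as symmetric $\alpha$-stable. This hypothesis has been checked through Lévy's characterization: a symmetric law is stable if sums of two and of three independent copies are rescalings of one copy. Data can confirm these identities only up to an error $\varepsilon$. For symmetric laws and $\alpha\in(0,2)$, we determine what such a confirmation implies in the Kolmogorov distance. The optimal Hölder exponent for the distance to a stable law is
$$\frac{1+\alpha}{\mu+\alpha},$$
where $\mu\in[2,5.125]$ is the irrationality exponent of $\log_2 3$. More generally, for any finite set of sum lengths containing 2, we find the worst-case distance at every $\varepsilon$, up to an arbitrarily small loss in the exponent. It is never linear in $\varepsilon$. The extremal laws are explicit. Some of them can be told apart from all symmetric stable laws with about $m$ i.i.d. samples, while any distribution-free two-sample test of Lévy's two identities needs at least $m^{1+2/\alpha-o(1)}$. The log-moment version of the test used for gradient noise has at best a logarithmic modulus, even if all block lengths are checked.

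## 1 Introduction

### 1.1 Context and motivation

Şimşekli et al. (2019) model each coordinate of the SGD noise by a symmetric $\alpha$-stable ($\mathcal S\alpha\mathcal S$) variable. This leads them to a Lévy-driven differential equation and to explicit transition rates between minima. To check the model, they adapt a test of Brcich et al. (2005). Let $S_n=X_1+\dots+X_n$ be a sum of independent copies of the noise $X$. The test asks whether
$$S_2\overset{d}{=}c_2X\qquad\text{and}\qquad S_3\overset{d}{=}c_3X. \tag{1}$$
It estimates a tail-index on both sides of each identity and accepts if the largest discrepancy, $c_{st}$, is below about $0.05$. When minibatches are drawn with replacement, $S_n/n$ is the noise at $n$ times the batch size. So (1) says that doubling or tripling the batch size only rescales the noise.

For symmetric $X$, exact equality in (1) forces stability (Lévy, 1937). An experiment gives only approximate equality. We ask how much of the conclusion survives, both for this test and for an ideal version that compares entire distribution functions.

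The closest earlier work is that of Yanushkevichius and Yanushkevichiene (1985), which they continued in later notes. They obtain upper bounds of power type in metrics defined through characteristic functions, using lower bounds for linear forms in logarithms. The idea that Diophantine approximation controls this problem is theirs. To our knowledge, neither the optimal exponent nor a matching lower bound was known.

Two other lines of work are related. Braverman et al. (1995) and Il'inskii and Chistyakov (1997) study when exact absolute moments of all partial sums determine a law. Panigrahi et al. (2019), Xie et al. (2021) and Li et al. (2021) question the tail-index measurements, chiefly because different coordinates are not i.i.d. The limitations proved here hold for exactly i.i.d. samples.

### 1.2 Proposed framework

Let $d(X,Y)=\sup_x|\mathbb P(X\le x)-\mathbb P(Y\le x)|$. Fix $\alpha\in(0,2)$ and a finite set $\mathcal N\subset\{2,3,\dots\}$ of sum lengths with $2\in\mathcal N$. Let $\varepsilon\in(0,1/2]$. We consider real random variables satisfying two assumptions.

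**A1.** $X$ is symmetric.

**A2.** There are numbers $c_n>0$, with $c_2=2^{1/\alpha}$, such that $d(S_n,c_nX)\le\varepsilon$ for all $n\in\mathcal N$.

The condition on $c_2$ only names the index, and the other $c_n$ are arbitrary. We assume no moments, density or tail behavior. Symmetry holds automatically for the difference of two independent minibatch gradients at the same point.

The strongest conclusion these assumptions allow is measured by
$$\mathfrak m(\varepsilon)=\sup_{X\text{ satisfying A1, A2}}\ \inf_{\sigma\ge0}\ d\big(X,\mathcal S\alpha\mathcal S(\sigma)\big).$$

### 1.3 Contributions

Under A1 and A2, and for $\alpha\in(0,2)$, we prove the following.

- We identify an explicit arithmetic function $\delta(\varepsilon)$ such that $c\,\delta(\varepsilon)\le\mathfrak m(\varepsilon)\le C_\kappa\,\delta(\varepsilon)^{1-\kappa}$ for every $\kappa\in(0,1)$.
- For $\mathcal N=\{2,3\}$, this gives the optimal exponent $(1+\alpha)/(\mu+\alpha)$. No finite $\mathcal N$ gives exponent one.
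- On the extremal laws, distribution-free two-sample tests of (1) need polynomially more i.i.d. samples than a direct test.
- On these laws, the large-sample limit of $c_{st}$ is exponentially small, although their distance from stability is only polynomially small.

Section 2 introduces the examples. Section 3 states the bounds on $\mathfrak m$, and Section 4 gives their statistical consequences. Section 5 lists open problems. Proofs are in the appendix.

## 2 Stable and Semistable Distributions

We write $Z\sim\mathcal S\alpha\mathcal S(\sigma)$ if $\mathbb Ee^{itZ}=e^{-|\sigma t|^\alpha}$, and we allow $\sigma=0$. A *symmetric stable* variable may have any index in $(0,2]$ and any scale.

**Theorem 1 (Lévy, 1937).** *A symmetric $X$ satisfies (1) for some $c_2,c_3>0$ if and only if it is symmetric stable.*

One identity is not enough, as Lévy's semistable laws show. We use semistable laws with a rapidly oscillating jump density. For $q\in\mathbb N$, $a\in(0,1/2]$ and $\theta\in\mathbb R$, put $\omega=2\pi\alpha q/\ln2$. Let $F_\theta$ be the symmetric infinitely divisible law with no Gaussian part and Lévy density
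$$\frac{1+a\cos(\omega\ln|y|+\theta)}{2I(\alpha)\,|y|^{1+\alpha}},\qquad I(z)=\int_0^\infty\frac{1-\cos y}{y^{1+z}}\,dy=\frac{\pi}{2\Gamma(1+z)\sin(\pi z/2)}, \tag{2}$$
where $0<\operatorname{Re}z<2$. Its characteristic function is $\varphi_\theta=e^{-\psi_\theta}$, and for $t>0$,
$$\psi_\theta(t)=t^\alpha\big(1+a\operatorname{Re}[\beta e^{i\theta}t^{-i\omega}]\big),\qquad\beta=\frac{I(\alpha-i\omega)}{I(\alpha)}. \tag{3}$$
We have $|\beta|\le1$, and Stirling's formula shows that $|\beta|$ has exact order $\omega^{-\alpha-1/2}$.

Let $X_{q,a}\sim F_0$. By (3), its partial sums satisfy
$$n^{-1/\alpha}S_n\sim F_{2\pi q\log_2n}. \tag{4}$$
Thus a change of batch size rotates the phase. Doubling makes a whole number of turns. Tripling nearly does so when $3^q$ is close to a power of two.

## 3 Robustness Analysis

Let $\langle x\rangle$ be the distance from $x$ to $\mathbb Z$. With the convention $\varepsilon/0=\infty$, define
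$$\gamma(q)=\max_{n\in\mathcal N}\langle q\log_2n\rangle,\qquad\delta(\varepsilon)=\max_{q\in\mathbb N}\ \min\Big\{q^{-1-\alpha},\ \frac{\varepsilon}{\gamma(q)}\Big\}. \tag{5}$$
Taking $q=1$ shows that $\delta(\varepsilon)\ge2\varepsilon$, and clearly $\delta(\varepsilon)\le1$.

**Theorem 2 (Lower bound).** *Let $\alpha\in(0,2)$. There is $c=c(\alpha)>0$ such that, for every $\varepsilon\in(0,1/2]$, some $X=X_{q,a}$ satisfies A1 and A2 with $c_n=n^{1/\alpha}$, and*
$$d(X,Z)\ge c\,\delta(\varepsilon)\qquad\text{for every symmetric stable }Z.$$

No other symmetric law is substantially worse.

**Theorem 3 (Upper bound).** *Let $\alpha\in(0,2)$ and $\kappa\in(0,1)$. There is $C=C(\alpha,\mathcal N,\kappa)$ such that every $X$ satisfying A1 and A2 obeys*
$$\inf_{\sigma\ge0}d\big(X,\mathcal S\alpha\mathcal S(\sigma)\big)\le C\,\delta(\varepsilon)^{1-\kappa}.$$

The irrationality exponent $\mu$ of $\log_23$ is the supremum of those $s$ for which $\langle q\log_23\rangle\le q^{1-s}$ holds for infinitely many $q$. Dirichlet's theorem gives $\mu\ge2$. Salikhov (2007) proved that $|u_0+u_1\ln2+u_2\ln3|\ge(\max_i|u_i|)^{-4.125}$ for integer vectors of sufficiently large norm, so $\mu\le5.125$.

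**Corollary 4.** *Let $\alpha\in(0,2)$.*

*(i) If $\mathcal N=\{2,3\}$, then*
$$\sup\{\vartheta:\ \mathfrak m(\varepsilon)=O(\varepsilon^\vartheta)\text{ as }\varepsilon\to0\}=\frac{1+\alpha}{\mu+\alpha}.$$

*(ii) If $|\mathcal N|=r+1\ge2$, then $\mathfrak m(\varepsilon)\ge c\,\varepsilon^{(1+\alpha)/(1+\alpha+1/r)}$ for all $\varepsilon\in(0,1/2]$, with $c=c(\alpha)>0$.*

**Accuracy versus tail-index.** The exponent in (i) increases with $\alpha$, so heavier tails are harder to certify. At $\alpha=1.2$, near the values reported for fully connected networks on CIFAR10, it lies between $0.34$ and $0.69$.

**Accuracy versus batch sizes.** By (ii), finitely many batch sizes never give a linear modulus. If all the sum lengths are powers of two, then $\delta\equiv1$ and the modulus does not tend to zero.

## 4 Consequences for the Experimental Methodology

### 4.1 Tests that compare the two sides

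Suppose that each side of each identity is observed $K$ times independently. By the Dvoretzky–Kiefer–Wolfowitz inequality, the distances in A2 can be estimated to within $O(K^{-1/2})$ at any fixed confidence level, uniformly over $X$ and the $c_n$.

Consider the test that thresholds these estimates at a large multiple of $K^{-1/2}$. By Theorem 3, it rejects every symmetric law farther than $C\delta(K^{-1/2})^{1-\kappa}$ from the $\mathcal S\alpha\mathcal S$ family. By Theorem 2, it accepts some law at distance at least $c\,\delta(K^{-1/2})$. For $\mathcal N=\{2,3\}$, this resolution is no better than $K^{-(1+\alpha)/(4+2\alpha)}$.

There is also an obstruction that does not depend on the statistic used.

**Theorem 5.** *Let $\alpha\in(0,2)$ and $X=X_{q,1/2}$. Let $q\to\infty$ along the infinitely many integers with $\langle q\log_23\rangle\le1/q$.*

*(i) We have $S_2\overset d=2^{1/\alpha}X$. If $K\le q^{\alpha+2-\kappa}$ for a fixed $\kappa>0$, then the total variation distance between $K$ independent copies of $S_3$ and $K$ independent copies of $3^{1/\alpha}X$ tends to zero.*

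*(ii) There is a test, depending on $q$ and $\alpha$, that uses $K$ independent observations and distinguishes the law of $X$ from the family of all symmetric stable laws. Both error probabilities are $O(q^\alpha/K)$.*

Call a two-sample test *distribution-free* if, for every symmetric law on the right-hand sides of (1), it accepts with probability at least $0.95$ whenever the left-hand samples come from rescalings of that law. By (i), such a test accepts $X$ with probability at least $0.95-o(1)$ for $K\le q^{\alpha+2-\kappa}$. With $m=q^\alpha$, this is the gap between $m$ and $m^{1+2/\alpha-o(1)}$ samples stated in the abstract.

### 4.2 The log-moment test

Şimşekli et al. use the estimator of Mohammadi et al. (2015). It divides observations $Y_i$ into $K_2$ blocks of length $K_1$, with block sums $W_j$, and returns
$$\widehat{1/\alpha}=\frac1{\ln K_1}\Big(\frac1{K_2}\sum_j\ln|W_j|-\frac1{K_1K_2}\sum_i\ln|Y_i|\Big).$$

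**Theorem 6.** *Let $\alpha\in(0,2)$, $q\in\mathbb N$ and $X=X_{q,1/2}$. For all $n\ge1$, $K_1\ge2$ and $K_2\ge1$, the estimator computed from independent copies of $S_n$ satisfies*
$$\big|\alpha\,\mathbb E[\widehat{1/\alpha}]-1\big|\le12e^{-9q}.$$
*For each fixed $K_1$, the statistic $c_{st}$ converges almost surely, as $K_2\to\infty$, to a limit of at most $50e^{-9q}<0.007$.*

Every law in this family therefore passes the threshold $0.05$ in the large-sample limit. For large $q$, its distance from the symmetric stable laws is at least $cq^{-1-\alpha}$ (Lemma 9). Agreement of the limiting tail-indices to within $\varepsilon$, even for all sums and all block lengths, cannot certify a distance below order $(\ln(1/\varepsilon))^{-1-\alpha}$.

## 5 Conclusion and Open Problems

For symmetric noise and $\alpha<2$, the accuracy with which batch-size self-similarity identifies a stable law depends on how well the logarithms of the batch-size ratios can be approximated by rationals. We do not claim that actual gradient noise is semistable. The results limit what a successful test can establish: in our examples, the jump density can oscillate between one half and three halves of the stable one.

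Several questions remain.

- Can the loss $\kappa$ in Theorem 3 be removed?
- What is the modulus for asymmetric laws, and for vectors in high dimension?
- How large can the error in the predicted transition rates of SGD be for noise that passes the test?

## Appendix A. Notation and Tools

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $\alpha$, $\mathcal N$, $\kappa$, fixed auxiliary functions, and the order of any derivative involved. In Appendix B they depend only on $\alpha$.

For a finite signed measure $\nu$, write
$$\nu[x]=\nu((-\infty,x]),\qquad\|\nu\|=\sup_x|\nu[x]|,\qquad\hat\nu(t)=\int e^{itx}\nu(dx).$$
Let $\|\nu\|_1$ be the total variation norm, so that $\|\nu*w\|\le\|\nu\|\,\|w\|_1$. We identify integrable functions with measures and put $k_T(x)=Tk(Tx)$. Fix a smooth $\rho\ge0$, supported in $[1/2,2]$, with $\sum_{j\in\mathbb Z}\rho(2^jt)=1$ for all $t>0$.

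We use four standard facts.

- **Van der Corput's lemma** (Stein, 1993, Ch. VIII). If $\Phi$ is smooth and real with $|\Phi''|\ge\lambda$ on an interval, then $|\int e^{i\Phi}h|\lesssim\lambda^{-1/2}(\sup|h|+\int|h'|)$ on that interval.
- **The symmetrization inequality** (Feller, 1971, V.5). For independent symmetric summands, $\mathbb P(\max_{i\le m}|X_i|>x)\le2\,\mathbb P(|S_m|>x)$.
- **Esseen's smoothing inequality** (Feller, 1971, XVI.3). Let $V_U$ be the law with characteristic function $(1-|t|/U)_+$. If $F,G$ are laws and $G$ has a density bounded by $L$, then $\|F-G\|\le2\|(F-G)*V_U\|+24L/(\pi U)$.
- **Stable densities.** The $\mathcal S\alpha\mathcal S(1)$ density is $O(\min\{1,|x|^{-1-\alpha}\})$.

**Lemma 7.** *Let $f$ be smooth and supported in $[1/2,2]$. For every finite signed measure $\nu$ and every $T>0$,*
$$\Big|\int\hat\nu(Tt)f(t)\frac{dt}t\Big|\le\|\nu\|\,\|\hat f\|_1.$$
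*If $|f|\lesssim1$ and $|f'|\lesssim L$, then $\|\hat f\|_1\lesssim L^{1/2}$.*

*Proof.* The function $u(x)=\int e^{iTtx}f(t)\,dt/t$ is Schwartz, with $u'(x)=iT\hat f(Tx)$. The integral in question equals $\int u\,d\nu=-\int u'(x)\nu[x]\,dx$, which gives the first claim. For the second, apply the Cauchy–Schwarz inequality and Plancherel's theorem separately on $|x|\le L$ and $|x|>L$. This gives $\|\hat f\|_1\lesssim L^{1/2}\|f\|_2+L^{-1/2}\|f'\|_2$. ∎

## Appendix B. Proof of Theorem 2

**Lemma 8.** *For all $\theta,\theta'$, we have $\|F_\theta-F_{\theta'}\|\lesssim a\,q^{-1-\alpha}|\theta-\theta'|$.*

*Proof.* The density (2) is at least half the stable one. Hence $\varphi_\theta(t)=e^{-|t|^\alpha/2}\,\mathbb E\cos(tY)$ for some symmetric $Y$. Differentiate the inversion formula
$$F_\theta[x]=\frac12+\frac1\pi\int_0^\infty\varphi_\theta(t)\sin(tx)\frac{dt}t$$
in $\theta$. Using (3) and the identity $\mathbb E\cos(tY)\sin(tx)=\mathbb E\sin(t(x+Y))$, we get
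$$|\partial_\theta F_\theta[x]|\lesssim a|\beta|\,\sup_{y\in\mathbb R}\Big|\int_0^\infty t^{\alpha-1}e^{-t^\alpha/2}e^{i(ty-\omega\ln t)}dt\Big|.$$
On $[T,2T]$ the phase has second derivative at least $\omega/(4T^2)$. By van der Corput's lemma, this interval contributes $O(\omega^{-1/2}T^\alpha(1+T^\alpha)e^{-T^\alpha/2})$. The sum over dyadic $T$ is $O(\omega^{-1/2})$. Finally, $|\beta|\omega^{-1/2}\asymp q^{-1-\alpha}$. ∎

**Lemma 9.** *There is an integer $q_0=q_0(\alpha)$ such that $d(X_{q,a},Z)\gtrsim a\,q^{-1-\alpha}$ for all $q\ge q_0$, all $a\in(0,1/2]$ and all symmetric stable $Z$.*

*Proof.* Let $\chi(t)=e^{-|\sigma t|^{\alpha'}}$ be the characteristic function of $Z$, and put $\Delta=d(X_{q,a},Z)$. We may assume that $\Delta$ is below a small constant.

We have $\varphi_0\gtrsim1$ on $[0,8]$. Lemma 7 with $T=4$ and $f=\rho$ therefore gives $\int\chi(4t)\rho(t)\,dt/t\gtrsim1$. Since $\chi$ is non-increasing on $(0,\infty)$, it follows that $\chi\gtrsim1$ on $[1/2,2]$. On this interval,
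$$\psi_0(t)-(\sigma t)^{\alpha'}=(\chi-\varphi_0)(t)\,h(t),\qquad h=\int_0^1\frac{ds}{s\chi+(1-s)\varphi_0}.$$
Here $|h|\lesssim1$ and $|h'|\lesssim\omega$, because $|\chi'|\lesssim1$ and $|\varphi_0'|\lesssim\omega$.

Put $D=t\,\frac d{dt}$ and $f=\omega^{-2}(D+\alpha)(D+\alpha')[\rho(t)t^{i\omega}]$. Then $|f|\lesssim1$ and $|f'|\lesssim\omega$. Lemma 7, applied to $fh$, gives
$$\Big|\int\big(\psi_0(t)-(\sigma t)^{\alpha'}\big)f(t)\frac{dt}t\Big|\lesssim\Delta\,\omega^{1/2}. \tag{6}$$

On the other hand, integration by parts gives
$$\int t^zf(t)\frac{dt}t=\frac{(\alpha-z)(\alpha'-z)}{\omega^2}\int\rho(t)\,t^{z+i\omega}\frac{dt}t.$$
This vanishes at $z=\alpha$ and $z=\alpha'$. It has modulus $\gtrsim1$ at $z=\alpha-i\omega$, and it is $O(1/\omega)$ at $z=\alpha+i\omega$. By (3), the left side of (6) is therefore $\gtrsim a|\beta|$ once $\omega$ exceeds a constant. Hence $\Delta\gtrsim a\,\omega^{-1-\alpha}$. ∎

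*Proof of Theorem 2.* Let $q_*$ attain the maximum in (5), and write $\delta=\delta(\varepsilon)$. Then $\delta q_*^{1+\alpha}\le1$ and $\delta\gamma(q_*)\le\varepsilon$. Take $q=q_0q_*$ and $a=c'\delta q_*^{1+\alpha}$, with a constant $c'\le1/2$.

We have $\gamma(q)\le q_0\gamma(q_*)$, and $F_\theta$ is $2\pi$-periodic in $\theta$. So (4) and Lemma 8 give
$$d(S_n,n^{1/\alpha}X_{q,a})\lesssim a\,q^{-1-\alpha}\gamma(q)\lesssim c'\varepsilon\qquad(n\in\mathcal N).$$
Thus A2 holds if $c'$ is small enough. Lemma 9 gives $d(X_{q,a},Z)\gtrsim\delta$ for every symmetric stable $Z$. ∎

## Appendix C. Proof of Theorem 3

Taking logarithms of characteristic functions turns A2 into approximate invariance under rotations of a circle. Averaging over these rotations controls the low frequencies. Positivity of the law of $X$ controls the remaining ones.

Let $F$ and $\varphi$ be the law and characteristic function of $X$. It suffices to prove the bound $O(\delta^{1-5\kappa})$ for each $\kappa\in(0,1/5)$, where $\delta=\delta(\varepsilon)$. We may assume that $\delta$, and hence $\varepsilon\le\delta/2$, is smaller than any given constant. Put
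$$Q=\delta^{-1/(1+\alpha)},\qquad N=Q^{1-\kappa}.$$
If $q<Q$, then $q^{-1-\alpha}>\delta$. Therefore (5) implies
$$\gamma(q)\ge\varepsilon/\delta\qquad(1\le q<Q). \tag{7}$$

### Step 1. Normalization and tails

Let $p=\mathbb P(X\ne0)$. Then $2p(1-p)\le\mathbb P(S_2\ne0)\le p+2\varepsilon$. If $p\le1/4$, this gives $p\le4\varepsilon$, and the theorem holds with $\sigma=0$. Otherwise, rescale $X$ so that
$$\mathbb P(|X|>1)\le\tfrac14\le\mathbb P(|X|\ge1).$$

Replacing pairs of summands one at a time shows that $d(S_{2m},2^{1/\alpha}S_m)\le m\varepsilon$. Hence
$$d(S_m,m^{1/\alpha}X)\le m\varepsilon\qquad\text{when $m$ is a power of two.} \tag{8}$$
If also $m\le1/(16\varepsilon)$, then $\mathbb P(|S_m|>m^{1/\alpha})\le3/8$. The symmetrization inequality gives $\mathbb P(|X|\le m^{1/\alpha})^m\ge1/4$, so $\mathbb P(|X|>m^{1/\alpha})\le(\ln4)/m$. Consequently,
$$\mathbb P(|X|\ge x)\lesssim x^{-\alpha}+\varepsilon\qquad(x>0). \tag{9}$$

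In particular, $\mathbb P(1\le|X|\le R_0)\ge1/8$ for a constant $R_0\ge1$. This implies
$$1-\varphi(t)\ge t^2/32\qquad(0\le t\le1/R_0). \tag{10}$$

We also have $c_n\asymp1$. Indeed, A2 and symmetrization give
$$n\,\mathbb P(|X|\ge c_n/n)\ge\mathbb P(|S_n|\ge c_n)\ge\tfrac14-2\varepsilon,\qquad\mathbb P(|X|\ge1/c_n)\ge\mathbb P(|S_n|\ge1)-2\varepsilon\ge\tfrac18-2\varepsilon,$$
and (9) then bounds both $c_n$ and $1/c_n$.

### Step 2. Taking logarithms

The next lemma is a quantitative form of the classical local Wiener–Lévy argument. It allows us to take logarithms while losing only a constant factor in the Kolmogorov norm.

**Lemma 10.** *Let $P_1,P_2$ be symmetric laws whose tails satisfy a bound of the form (9), with characteristic functions $\chi_1,\chi_2$. If $\varepsilon$ is small enough, there are a constant $T_0>0$ and signed measures $w,\tilde w$ such that, on $[-T_0,T_0]$, we have $\chi_1,\chi_2\ge3/4$ and*
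$$\ln\chi_1-\ln\chi_2=(\chi_1-\chi_2)\,\hat w,\qquad\chi_1-\chi_2=(\ln\chi_1-\ln\chi_2)\,\hat{\tilde w}.$$
*Moreover, $\|w\|_1+\|\tilde w\|_1\lesssim1$, and $|\tilde w|(\{|y|>R\})\lesssim R^{-\alpha/2}+\varepsilon$ for $R\ge1$.*

*Proof.* Put $\tau_R(\nu)=\int\min\{1,|y|/R\}\,|\nu|(dy)$. The tail bound gives $\tau_R(P_i)\lesssim R^{-\alpha/2}+\varepsilon$. Subadditivity of the weight gives
$$\tau_R(\nu*\nu')\le\tau_R(\nu)\|\nu'\|_1+\|\nu\|_1\tau_R(\nu'). \tag{11}$$

Consider
$$L(z_1,z_2)=\int_0^1\frac{ds}{1+sz_1+(1-s)z_2}.$$
This function is holomorphic near the origin, equals 1 there, and satisfies $\ln(1+z_1)-\ln(1+z_2)=(z_1-z_2)L(z_1,z_2)$. Choose $r_0\in(0,1/4]$ so that the power series of $L$ and $1/L$ converge absolutely for $|z_i|\le2r_0$.

Let $v$ be a real even Schwartz function with $\hat v=1$ on $[-1,1]$, and set $b_i=P_i*v_T-v_T$. Then $\hat b_i=\chi_i-1$ on $[-T,T]$, and
$$\|b_i\|_1\le\int\|v_T(\cdot-y)-v_T\|_1\,P_i(dy)\lesssim\tau_{1/T}(P_i)\lesssim T^{\alpha/2}+\varepsilon.$$
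Fix a constant $T=T_0$ for which $\|b_i\|_1\le r_0$. This also gives $\chi_i\ge3/4$ on $[-T_0,T_0]$.

Define $w=L(b_1,b_2)$ and $\tilde w=(1/L)(b_1,b_2)$, reading the power series as convolution series. They converge in total variation and satisfy the two identities. By (11), $\tau_R(b_i)\lesssim R^{-\alpha/2}+\varepsilon$, and a monomial of degree $j$ has $\tau_R$ at most $jr_0^{j-1}\max_i\tau_R(b_i)$. Summing the series proves the tail bound. ∎

Apply the lemma to the laws of $S_n$ and $c_nX$ for each $n\in\mathcal N$, with a common $T_0\le1/R_0$. The function $\psi=-\ln\varphi$ is then well defined and bounded on $[0,T_0]$, and
$$\psi(c_nt)-n\psi(t)=\hat\nu_n(t)\quad(0\le t\le T_0),\qquad\|\nu_n\|\lesssim\varepsilon, \tag{12}$$
for certain finite signed measures $\nu_n$.

### Step 3. Averaging over rotations

Call a smooth $f$ supported in $[1/2,2]$ *admissible* if $\|\hat f\|_1\lesssim1$ and $\|f^{(r)}\|_\infty\lesssim N^r$ for each $r\ge0$. The function $\rho$ is admissible. So is $h(t)\sin(zt)$, uniformly over $|z|\le3N$, whenever $h$ is supported in $[1/2,2]$ and each of its derivatives is $O(1)$.

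**Lemma 11.** *There are $T_*\asymp1$ and $\sigma\asymp1$ such that $g(t)=\psi(t)-|\sigma t|^\alpha$ satisfies*
$$\Big|\int g(Tt)f(t)\frac{dt}t\Big|\lesssim\delta Q^\kappa$$
*for all admissible $f$ and all $0<T\le T_*$.*

*Proof.* Put $\xi_n=\alpha\log_2c_n$ and $\lambda_n=n2^{-\xi_n}$, so that $\xi_2=\lambda_2=1$. Choose a constant $J\ge1+\max_n|\xi_n|$ and let $T_*=2^{-J/\alpha}T_0/2$. Define
$$P_f(T)=\int\psi(Tt)f(t)\frac{dt}t,\qquad A_f(s)=2^{-s}P_f(2^{s/\alpha}T_*)\quad(|s|\le J).$$
By (12) and Lemma 7,
$$|P_f(c_nT)-nP_f(T)|\lesssim\varepsilon\qquad(T,\,c_nT\le T_0/2). \tag{13}$$
Thus $|A_f(s+\xi_n)-\lambda_nA_f(s)|\lesssim\varepsilon$ whenever both arguments lie in $[-J,J]$. Writing $P_f(T)=\int\psi(t)f(t/T)\,dt/t$ shows that $|A_f^{(r)}|\lesssim N^r$.

*Periodization.* Let
$$B_f(s)=\sum_{j\in\mathbb Z}\rho(2^{s+j})A_f(s+j).$$
Only terms with $|s+j|\le1$ contribute. The function $B_f$ is 1-periodic, and $|B_f^{(r)}|\lesssim N^r$. The relation for $n=2$ gives $|B_f-A_f|\lesssim\varepsilon$ on $[-J,J]$. Hence, for $s\in[0,1]$ and by periodicity for all $s$,
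$$|B_f(s+\xi_n)-\lambda_nB_f(s)|\lesssim\varepsilon. \tag{14}$$

Let $\bar B_f$ be the mean of $B_f$ over a period. By (10) and the inequality $\psi\ge1-\varphi$, we have $\bar B_\rho\asymp1$. Integrating (14) with $f=\rho$ gives $|\lambda_n-1|\lesssim\varepsilon$. So (14) also holds with 1 in place of $\lambda_n$, and $\xi_n=\log_2n+O(\varepsilon)$. Since $Q\delta=\delta^{\alpha/(1+\alpha)}$ is small, (7) yields
$$\max_{n\in\mathcal N}\langle q\xi_n\rangle\ge\frac\varepsilon\delta-O(Q\varepsilon)\ge\frac\varepsilon{2\delta}\qquad(1\le q<Q). \tag{15}$$

*Averaging.* Let $M=\lceil Q^\kappa\delta/\varepsilon\rceil$. Define $\mathcal AB(s)$ as the average of $B(s+\sum_nm_n\xi_n)$ over $m\in\{0,\dots,M-1\}^{\mathcal N}$. Fix an integer $r\ge(2+\alpha)/\kappa$. Telescoping (14) gives
$$\|\mathcal A^rB_f-B_f\|_\infty\lesssim M\varepsilon\lesssim\delta Q^\kappa.$$

The operator $\mathcal A$ multiplies the $q$-th Fourier coefficient by a number of modulus at most
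$$\min\Big\{1,\ \frac1{2M\max_n\langle q\xi_n\rangle}\Big\}.$$
By (15), this is at most $Q^{-\kappa}$ for $0<|q|<Q$. The $q$-th Fourier coefficient of $B_f$ is $O(\min\{1,(N/|q|)^r\})$. Therefore
$$\|\mathcal A^rB_f-\bar B_f\|_\infty\lesssim Q\cdot Q^{-\kappa r}+\sum_{q\ge Q}(N/q)^r\lesssim Q^{1-\kappa r}\le\delta.$$

It follows that $A_f=\bar B_f+O(\delta Q^\kappa)$ on $[-J,J]$. With $p_f=\bar B_fT_*^{-\alpha}$, we obtain
$$P_f(T)=p_fT^\alpha+O(\delta Q^\kappa) \tag{16}$$
for $2^{-1/\alpha}T_*\le T\le T_*$. By (13), the error $e(T)$ in (16) satisfies $|e(T)|\le\frac12|e(2^{1/\alpha}T)|+O(\varepsilon)$. So (16) holds uniformly for all $0<T\le T_*$.

*Identification of $p_f$.* Fubini's theorem, at $T=T_*/2$, gives
$$\int P_f(Tu)\rho(u)\frac{du}u=\int P_\rho(Tt)f(t)\frac{dt}t.$$
Insert (16) on both sides, and write $\ell(f)=\int t^\alpha f(t)\,dt/t$. We get $p_f\,\ell(\rho)=p_\rho\,\ell(f)+O(\delta Q^\kappa)$.

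Set $\sigma^\alpha=p_\rho/\ell(\rho)\asymp1$. Then $p_f=\sigma^\alpha\ell(f)+O(\delta Q^\kappa)$, and (16) becomes the claim. ∎

### Step 4. Smoothed distribution functions

Let $G=\mathcal S\alpha\mathcal S(\sigma)$, $H=F-G$ and $\Delta=\|H\|$. Lemma 10, applied to $F$ and $G$, gives a constant $T_1\le T_*$ and measures $w,\tilde w$ such that
$$-g=\hat H\hat w,\qquad\hat H=-g\,\hat{\tilde w}\qquad\text{on }[-T_1,T_1].$$

Let $k$ be any fixed real even Schwartz function with $\hat k$ supported in $[-1,1]$. We claim that
$$|(H*k_T)[x]|\lesssim\delta Q^\kappa\ln Q+N^{-\alpha/2}\Delta\qquad(0<T\le T_1,\ |x|T\le2N). \tag{17}$$

Put $\nu=H*w*k_T$. Then $\|\nu\|\lesssim\Delta$, and comparing Fourier transforms shows that $H*k_T=\nu*\tilde w$. The transform $\hat\nu(t)=-g(t)\hat k(t/T)$ is even, compactly supported and zero at the origin. Fourier inversion gives
$$\nu[y]=-\frac1\pi\int_0^Tg(t)\hat k(t/T)\sin(ty)\frac{dt}t=-\frac1\pi\sum_{j\ge0}\int g(2^{-j}Tu)f_j(u)\frac{du}u,$$
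where $f_j(u)=\rho(u)\hat k(2^{-j}u)\sin(2^{-j}Tyu)$.

Suppose that $|y|T\le3N$. Then the $f_j$ are admissible with uniform constants, so each term is $O(\delta Q^\kappa)$ by Lemma 11. The $j$-th term is also $O(2^{-j}N)$, because $g$ is bounded. Summing the smaller of the two bounds gives $|\nu[y]|\lesssim\delta Q^\kappa\ln Q$.

Now write $(H*k_T)[x]=\int\nu[x-y]\,\tilde w(dy)$. The preceding bound applies when $|y|\le N/T$. The remaining values of $y$ contribute $O((N^{-\alpha/2}+\varepsilon)\Delta)$, by Lemma 10 and $T\le1$. Since $\varepsilon\le N^{-\alpha/2}$, this proves (17).

### Step 5. The far tail

Put $E=\delta Q^{4\kappa}+N^{-\alpha/2}\Delta$. Let $|x|\ge N/T_1$, and set
$$T=N/|x|,\qquad h=Q^\kappa/T=|x|\,Q^{2\kappa-1}\le|x|/4.$$
Choose $k$ in Step 4 to be a probability density, and let $p_0=\int_{|u|>Q^\kappa}k(u)\,du$. Rapid decay gives $p_0\lesssim\delta$.

For every probability law $P$ and every $z$, monotonicity of the distribution function gives
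$$(P*k_T)[z-h]-p_0\le P[z]\le(P*k_T)[z+h]+p_0.$$
Applying this to both $F$ and $G$, we obtain
$$|H[x]|\le\max_\pm|(H*k_T)[x\pm h]|+G([x-2h,x+2h])+2p_0.$$
The first term is $O(E)$ by (17). The second is
$$\lesssim h|x|^{-1-\alpha}\lesssim Q^\kappa N^{-1-\alpha}\le\delta Q^{4\kappa}.$$
Thus $|H[x]|\lesssim E$ for $|x|\ge N/T_1$.

From now on, choose instead a kernel $k$ as in Step 4 with $\hat k=1$ on $[-1/2,1/2]$. For $|x|\le2N/T_1$, the quantity $(H*k_{T_1})[x]$ is controlled by (17). For larger $|x|$, write it as $\int H[x-y]k_{T_1}(y)\,dy$, and use the bound just proved together with $\int_{|u|>N}|k|\lesssim\delta$. We conclude that
$$\|H*k_{T_1}\|\lesssim E. \tag{18}$$

### Step 6. Removing the smoothing

Let $U=Q^{-\kappa}/\delta$. We first show that there is a constant $b\in(0,1/2]$ with
$$|\varphi(t)|\le1-b\qquad(T_1/2\le t\le U). \tag{19}$$
By (10) and positivity of $\varphi$ on $[0,T_0]$, such a bound holds on $[2^{-1/\alpha}T_1/2,\,T_1/2]$. Integration by parts on $(-R,R]$, together with A2 and (9), gives
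$$|\varphi(2^{1/\alpha}t)-\varphi(t)^2|\lesssim(1+Rt)\varepsilon+R^{-\alpha}.$$
Choose $R$ to be a large constant. Since $U\varepsilon\le Q^{-\kappa}$, the left side is at most $b/2$ for $t\le U$ once $\delta$ is small. As $(1-b)^2+b/2\le1-b$, induction over the scales proves (19).

Choose a power of two $m\asymp\ln Q$ such that $|\varphi|^m\le\delta$ and $\hat G^m\le\delta$ on $[T_1/2,U]$. Let $H_m=F^{*m}-G^{*m}$. By (8), the stability of $G$, and Esseen's inequality,
$$\Delta\le m\varepsilon+\|H_m\|\lesssim m\varepsilon+\|H_m*V_U\|+1/U.$$

The measure $H_m$ is the convolution of $H$ with a positive measure of mass $m$. So (18) gives $\|H_m*k_{T_1}*V_U\|\lesssim mE$.

The difference $H_m*V_U-H_m*k_{T_1}*V_U$ has an even Fourier transform of size $O(\delta)$, supported in $T_1/2\le|t|\le U$. By Fourier inversion, its Kolmogorov norm is $O(\delta\ln Q)$. Altogether,
$$\Delta\lesssim(\ln Q)\big(\delta Q^{4\kappa}+N^{-\alpha/2}\Delta\big).$$
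For small $\delta$, the last term can be absorbed into the left side. Hence $\Delta\lesssim\delta Q^{5\kappa}\le\delta^{1-5\kappa}$. ∎

## Appendix D. Proof of Corollary 4

(i) If $s>\mu$, then $\gamma(q)\ge c_sq^{1-s}$ for all $q$. Balancing the two terms in (5) gives $\delta(\varepsilon)\le C_s\varepsilon^{(1+\alpha)/(s+\alpha)}$.

If $1<s<\mu$, then $\gamma(q)\le q^{1-s}$ for infinitely many $q$. For these $q$ and $\varepsilon=q^{-s-\alpha}$, we get $\delta(\varepsilon)\ge q^{-1-\alpha}=\varepsilon^{(1+\alpha)/(s+\alpha)}$. Apply Theorems 2 and 3, and let $s\to\mu$ and $\kappa\to0$.

(ii) By Dirichlet's simultaneous approximation theorem, for every real $L\ge1$ there is a positive integer $q\le L$ with $\gamma(q)\le2L^{-1/r}$. Thus $\delta(\varepsilon)\ge\min\{L^{-1-\alpha},\varepsilon L^{1/r}/2\}$. Take $L=\varepsilon^{-1/(1+\alpha+1/r)}$ and apply Theorem 2. ∎

## Appendix E. Proof of Theorem 5

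**Part (i).** The identity for $S_2$ follows from (4). For $S_3$, we must compare $F_0$ with $F_\theta$, where $|\theta|\le2\pi/q$. We may assume $\kappa\le1$.

Put $R=\omega^{1-\kappa/2}$. Fix a smooth $\zeta$ with values in $[0,1]$, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Define $\tilde F_\theta$ by multiplying the cosine in (2) by $1-\zeta(|y|/R)$.

We first show that, for every fixed $A>0$,
$$\|F_\theta-\tilde F_\theta\|_1=O_A(\omega^{-A})\qquad\text{uniformly in }\theta. \tag{20}$$
The two Lévy densities agree on $|y|>2R$. It therefore suffices to compare the laws obtained by restricting them to $|y|\le2R$. Both restricted laws have variance $O(R^2)$, and both characteristic exponents are at least $|t|^\alpha/2-O(1)$.

For $t>0$, the difference of the two exponents is at most a constant times
$$\Big|\int_0^\infty(1-\cos ty)\,\zeta(y/R)\,y^{-\alpha+i\omega}\frac{dy}y\Big|.$$
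The operator $(y\,\frac d{dy})^r$, applied to $(1-\cos ty)\zeta(y/R)$, gives a function of size $O((ty)^2(1+tR)^r)$ supported in $y\le2R$. After $r$ integrations by parts, the integral is therefore $O(\omega^{-r}(1+tR)^{r+2})$.

By Fourier inversion, the densities of the two restricted laws differ by $O(R^2(R/\omega)^r)$ uniformly. Integrate this bound over $|x|\le\omega^{A+1}$ and use Chebyshev's inequality outside that interval. Taking $r$ large proves (20).

The law $\tilde F_\theta$ is the convolution of a law that does not depend on $\theta$ with a compound Poisson law. Let $j_\theta$ be the intensity of the latter, supported on $|y|>R$. The Hellinger affinity between $K$ independent Poisson processes of intensity $j_0$ and $K$ of intensity $j_\theta$ is
$$\exp\Big(-\frac K2\int\big(\sqrt{j_0}-\sqrt{j_\theta}\big)^2\Big)\ge\exp\big(-CKR^{-\alpha}\theta^2\big).$$
Here $KR^{-\alpha}\theta^2\lesssim q^{-\kappa(1-\alpha/2)}\to0$. So the total variation distance between $\tilde F_0^{\otimes K}$ and $\tilde F_\theta^{\otimes K}$ tends to zero. Since $K\le q^4$, using (20) with $A=5$ completes the proof.

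**Part (ii).** Define
$$u(x)=\omega^{1/2}\int\rho(t)\,t^{i\omega}\cos(tx)\frac{dt}t.$$
Van der Corput's lemma gives $|u|\lesssim1$. For $|x|\le\omega/4$, the phases $\omega\ln t\pm tx$ have derivative at least $\omega/4$ on $[1/2,2]$. Two integrations by parts then give $|u(x)|\lesssim\omega^{-1}$.

Since $1-\varphi_0(t)\le\frac32|t|^\alpha$, the usual truncation inequality gives $\mathbb P(|X|>x)\lesssim x^{-\alpha}$. It follows that
$$\mathbb E|u(X)|^2\le C_1\omega^{-\alpha}.$$

If a symmetric $Y$ has characteristic function $\chi$, then $\mathbb Eu(Y)=\omega^{1/2}\int\chi(t)\rho(t)t^{i\omega}\,dt/t$. For symmetric stable $Y$, each $(t\frac d{dt})^r\chi$ is bounded uniformly in the index and the scale. Integration by parts gives $\mathbb Eu(Y)=O(\omega^{-3})$ uniformly over that family.

For $X$, we have on $[1/2,2]$
$$\varphi_0(t)=e^{-t^\alpha}\Big(1-\tfrac14t^\alpha\big(\beta t^{-i\omega}+\bar\beta t^{i\omega}\big)+O(|\beta|^2)\Big).$$
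The term containing $t^{-i\omega}$ contributes order $\omega^{1/2}|\beta|\asymp\omega^{-\alpha}$ to $\mathbb Eu(X)$, and the others are of smaller order. Thus $|\mathbb Eu(X)|\ge2c_0\omega^{-\alpha}$ for large $q$.

Let $\bar u$ and $\bar v$ be the sample means of $u$ and $|u|^2$. Reject stability when
$$|\bar u|\ge c_0\omega^{-\alpha}\qquad\text{and}\qquad\bar v\le2C_1\omega^{-\alpha}.$$
Under any law, both sample means have variance $O(v/K)$, where $v=\mathbb E|u|^2$. Chebyshev's inequality now handles all cases.

- Under the law of $X$, both conditions hold except with probability $O(\omega^\alpha/K)$.
- Under a symmetric stable law with $v\ge4C_1\omega^{-\alpha}$, the second condition has probability $O(1/(Kv))=O(\omega^\alpha/K)$.
- Under a symmetric stable law with $v<4C_1\omega^{-\alpha}$, the first condition has probability $O(v\omega^{2\alpha}/K)=O(\omega^\alpha/K)$. ∎

## Appendix F. Proof of Theorem 6

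The variables $S_n$ have bounded densities and polynomially decaying tails, so their logarithmic moments are finite. The mean of the estimator is
$$\frac{\mathbb E\ln|S_{nK_1}|-\mathbb E\ln|S_n|}{\ln K_1}. \tag{21}$$
By the law of large numbers, this is also its almost sure limit as $K_2\to\infty$.

For $|\operatorname{Im}z|<\pi/2$, define the holomorphic function
$$\Lambda(z)=\int_0^\infty\big(\exp(-e^zt^\alpha)-\exp(-e^z\psi_0(t))\big)\frac{dt}t.$$
Frullani's formula states that $\ln|y/y'|=\int_0^\infty(\cos ty'-\cos ty)\,dt/t$. The truncated integrals are bounded by $2\,|\ln|y/y'||$. Hence, for $Z\sim\mathcal S\alpha\mathcal S(1)$, dominated convergence gives
$$\mathbb E\ln|S_n|=\mathbb E\ln|Z|+\frac{\ln n}\alpha+\Lambda(\ln n). \tag{22}$$

We have $|\psi_0(t)-t^\alpha|\le t^\alpha/2$. For $|\operatorname{Im}z|\le1$, the substitution $s=e^{\operatorname{Re}z}t^\alpha$ therefore yields
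$$|\Lambda(z)|\le\frac1{2\alpha}\int_0^\infty e^{-s\cos(1)/2}\,ds\le\frac2\alpha.$$

By (3), $\psi_0(e^{2\pi/\omega}t)=e^{2\pi\alpha/\omega}\psi_0(t)$. So $\Lambda$ has period $2\pi\alpha/\omega=(\ln2)/q$. Shifting the contour to $\operatorname{Im}z=\pm1$ bounds its $j$-th Fourier coefficient by $(2/\alpha)e^{-9q|j|}$, since $2\pi/\ln2>9$.

Any two values of $\Lambda$ on the real line thus differ by at most $8.1e^{-9q}/\alpha$. Since $8.1/\ln2<12$, the first claim follows from (21) and (22).

Each limiting estimate of $\alpha$ therefore has the form $\alpha/(1+x)$ with $|x|\le12e^{-9q}$. Two such values differ by at most
$$\frac{24\alpha\,e^{-9q}}{(1-12e^{-9})^2}\le50e^{-9q}.\qquad∎$$
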